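# ON THE VALUE OF A STOCHASTIC SEQUENCE THAT SURVIVES RESAMPLING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let \(z_1,z_2,\ldots\) be independent observations with known distributions, seen one at a time. A player who stops after the \(n\)th is paid \(x_n=f_n(z_1,\ldots,z_n)\ge 0\). Write \(v\) for the supremum of the expected payment over all stopping rules, and \(v^*=E(\sup_n x_n)\) for the expected payment to a prophet who sees the whole sequence in advance. Clearly \(v\le v^*\).

Chow and Robbins [3] proved that the natural stopping rules come arbitrarily close to \(v\) when \(v^*<\infty\). It may happen, however, that \(v\) is finite, \(v^*\) is infinite, and those rules earn nothing. If the \(x_n\) are themselves independent, then \(v^*\le 2v\) [14]. For which dependent rewards is \(v^*\) bounded by a multiple of \(v\), and how does the multiple grow with the dependence?

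We give a sufficient condition which makes no reference to the form of the \(f_n\). Replace each observation, independently and with probability \(2/3\), by a fresh copy. If every reward retains at least the fraction \(1/K\) of its size, in conditional expectation given the original observations, then

\[
v^*\le (11+12\log K)\,v .
\]

The order \(\log K\) cannot be improved. Over a finite horizon the bound is achieved by an explicit rule which uses one simulated future at each stage (theorem 1).

It follows that \(v^*\le(11+32d)v\) whenever each \(x_n\) is the norm of a sum of terms involving at most \(d\) observations apiece (theorem 2). This covers weighted sums, polynomials of degree \(d\), and \(U\)-statistics of order \(d\). The terms may change arbitrarily with \(n\), and no moment, symmetry, or identical distribution is assumed. The order \(d\) is again the right one.

By a different argument we obtain the best constant, \(v^*\le(d+1)v\), when at most \(d\) observations are individually capable of lowering any given reward (theorem 3). In particular this holds when each reward is an arbitrary function of at most \(d\) observations. Earlier work is discussed in section 10.

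## 2. Definition of robust sequences

We assume throughout that

(a) \((\Omega,\mathcal F,P)\) is a product of probability spaces, with coordinates \(z_1,z_2,\ldots\);

(b) \(\mathcal F_n\) is generated by \(z_1,\ldots,z_n\);

(c) \(x_n\) is finite and measurable \((\mathcal F_n)\), and is nonnegative unless the contrary is stated.

We write \(z'=(z_1',z_2',\ldots)\) for an independent copy of \(z=(z_1,z_2,\ldots)\). A stopping variable (s.v.) is a finite stopping time of \(\{\mathcal F_n\}\), and

\[
v=\sup_t E(x_t),\qquad v^N=\sup_{t\le N}E(x_t),\qquad v^*=E(\sup_n x_n). \tag{1}
\]

Independent randomization does not increase \(v^N\), as one sees by conditioning on the randomizing variables.

Each inequality \(v^*\le Cv\) will be proved in the form

\[
E(\max_{n\le N}x_n)\le C\,v^N, \tag{2}
\]

using the hypotheses only for \(n\le N\). Since \(v^N\le v\), monotone convergence then gives \(v^*\le Cv\). In proving (2) we may suppose that \(x_1,\ldots,x_N\) are integrable, for otherwise \(v^N=\infty\).

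Let \(E_i\) denote integration with respect to \(z_i\) alone. Conditional expectations are always the versions obtained by integrating out the remaining coordinates. For \(0\le\rho\le1\) define, on functions of finitely many coordinates,

\[
T_\rho^{(i)}=\rho I+(1-\rho)E_i,\qquad T_\rho=\prod_i T_\rho^{(i)}. \tag{3}
\]

Thus \(T_\rho f(z)\) is the mean of \(f\) when each \(z_i\) is independently kept with probability \(\rho\) and otherwise replaced by \(z_i'\). The operator \(T_\rho\) preserves order and commutes with \(E(\cdot|\mathcal F_n)\), and

\[
T_\rho T_{\rho'}=T_{\rho\rho'},\qquad E(f\,T_\rho g)=E(g\,T_\rho f)\quad(f,g\ge0). \tag{4}
\]

Let \(K\ge1\), and let \(\nu\) be a probability measure on \([0,1/3]\). A function \(f\ge0\) is *\((K,\nu)\)-robust* if

\[
f\le K\int T_\rho f\;\nu(d\rho)\qquad\text{a.s.} \tag{5}
\]

The sequence \(\{x_n\}\) is *\(K\)-robust* if there is one \(\nu\) for which every \(x_n\) is \((K,\nu)\)-robust. The condition in the introduction is the case where \(\nu\) is concentrated at \(1/3\).

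For fixed \(K\) and \(\nu\), property (5) is preserved by positive multiples, finite sums, finite maxima, and the operators \(E(\cdot|\mathcal F_n)\). The number \(1/3\) is only a convenience. If \(x_n\le KT_\rho x_n\) for all \(n\) and some fixed \(\rho<1\), then iteration shows that \(\{x_n\}\) is \(K^m\)-robust as soon as \(\rho^m\le1/3\).

Two examples are immediate, both with \(\nu\) concentrated at \(1/3\).

(i) A nonnegative function of at most \(d\) coordinates satisfies (5) with \(K=3^d\).

(ii) Let the \(z_i\) be nonnegative numbers. Let \(f\ge0\) be nondecreasing on \([0,\infty)^n\), with \(f(u+w)\le f(u)+f(w)\) whenever \(u\) and \(w\) have disjoint supports. Dividing the coordinates at random into three classes gives (5) with \(K=3\).

## 3. Lemmas on resampling

Fix \(N\). For a bounded measurable function \(f\ge0\) set

\[
U_nf=\max\left(\|f\|_2,\tfrac14\|f\|_\infty\right),\qquad
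V_nf=\max\left(\|f\|_4,\tfrac12\|f\|_\infty\right), \tag{6}
\]

where the norms are taken in \(z_n\) with the other coordinates held fixed. These are measurable functions of the other coordinates, since the essential supremum is a limit of \(L^p\) norms. Note that \((V_nf)^2=U_n(f^2)\).

For a bounded \(w=w(z_1,\ldots,z_N)\ge0\) define the number

\[
[w]=U_1U_2\cdots U_Nw. \tag{7}
\]

Then

\[
[w^2]=(V_1V_2\cdots V_Nw)^2,\qquad w\le4^N[w]\quad\text{a.s.} \tag{8}
\]

**LEMMA 1.** *If \(0\le\rho\le1/3\), then \(V_nT_\rho^{(n)}f\le U_nf\).*

**PROOF.** Fix the other coordinates. By homogeneity it suffices to treat a function \(f\) of one variable with \(0\le f\le4\) a.s. and \(E(f^2)\le1\). Put \(a=E(f)\), \(g=f-a\), and \(s^2=E(g^2)\). Then \(0\le a\le1\) and \(s^2\le1-a^2\). First,

\[
0\le T_\rho f=a+\rho g\le(1-\rho)+4\rho\le2\qquad\text{a.s.} \tag{9}
\]

Since \(-1\le g\le4-a\), we have \(aE(g^3)\le a(4-a)s^2\le3s^2\) and \(E(g^4)\le16s^2\). Hence

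\[
\begin{aligned}
E\big((a+\rho g)^4\big)&=a^4+6\rho^2a^2s^2+4\rho^3aE(g^3)+\rho^4E(g^4)\\
&\le a^4+s^2\left(\tfrac23a^2+\tfrac49+\tfrac{16}{81}\right)\\
&\le a^4+(1-a^2)(1+a^2)=1 .
\end{aligned} \tag{10}
\]

Together, (9) and (10) give the assertion.

**LEMMA 2.** *If \(0\le\rho\le1/3\) and \([w]\le1\), then \([(T_\rho w)^2]\le1\).*

**PROOF.** By (8) it is enough to prove

\[
V_1\cdots V_NT_\rho w\le U_1\cdots U_Nw. \tag{11}
\]

For \(N=1\) this is lemma 1. For \(N>1\) put \(T'=T_\rho^{(1)}\cdots T_\rho^{(N-1)}\). This operator averages over the first \(N-1\) coordinates, with weights that do not depend on \(z_N\). Minkowski's integral inequality in \(L^4\) and \(L^\infty\), followed by lemma 1, gives

\[
V_NT'T_\rho^{(N)}w\le T'V_NT_\rho^{(N)}w\le T'U_Nw. \tag{12}
\]

Apply the monotone operator \(V_1\cdots V_{N-1}\) to (12), and use the induction hypothesis for the function \(U_Nw\) of \(N-1\) variables. This proves (11).

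The next lemma is the only step of the main proof that uses robustness. Its bound does not depend on \(N\).

**LEMMA 3.** *Let \(X=X(z_1,\ldots,z_N)\ge0\) be integrable and \((K,\nu)\)-robust. Then*

\[
[w]\le1\ \Rightarrow\ E(Xw)\le K^2E(X). \tag{13}
\]

**PROOF.** We may suppose that \(E(X)=1\). Let \(\Phi\) be the supremum of \(E(Xw)\) over all bounded \(w\ge0\) with \([w]\le1\). By (8), \(\Phi\le4^N<\infty\). For any such \(w\), relations (5) and (4), the Schwarz inequality, and lemma 2 yield

\[
\begin{aligned}
E(Xw)&\le K\int E(w\,T_\rho X)\,\nu(d\rho)=K\int E(X\,T_\rho w)\,\nu(d\rho)\\
&\le K\int\Big\{E\big(X(T_\rho w)^2\big)\Big\}^{1/2}\nu(d\rho)\le K\Phi^{1/2}.
\end{aligned} \tag{14}
\]

Thus \(\Phi\le K\Phi^{1/2}\), and so \(\Phi\le K^2\).

## 4. The main theorem

Let \(X=\max_{n\le N}x_n\), and let \(L\) be the first \(n\le N\) at which \(x_n=X\). In general \(L\) is not a s.v. Put

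\[
q_n=P(L=n|\mathcal F_n),\qquad B=q_1+\cdots+q_N. \tag{15}
\]

For \(0<p<1\) we define a randomized rule \(\tau_p\). At stage \(n<N\), draw a fresh independent sample of the observations numbered \(n+1,\ldots,N\), append it to \(z_1,\ldots,z_n\), and compute the \(N\) rewards of the completed sequence. If their first maximum falls at \(n\), stop with probability \(p\). Otherwise continue. At stage \(N\) stop in any case. Given \(z\), the rule stops at \(n<N\), if it gets there, with probability \(pq_n\).

**LEMMA 4.** *Suppose that \(0<E(X)<\infty\) and that \(E(XB)\le\beta E(X)\), where \(\beta>0\). Then for \(p=1/(1+\beta)\),*

\[
E(X)\le e(1+\beta)\,E(x_{\tau_p}). \tag{16}
\]

**PROOF.** The variable \(x_n\prod_{k<n}(1-pq_k)\) is measurable \((\mathcal F_n)\). Therefore

\[
E(x_{\tau_p})\ge\sum_{n=1}^NE\Big(pq_nx_n\prod_{k<n}(1-pq_k)\Big)
=pE\Big(X\prod_{k<L}(1-pq_k)\Big). \tag{17}
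\]

Since \(1-pq\ge(1-p)^q\) for \(0\le q\le1\), the last product is at least \((1-p)^B\). Jensen's inequality for the probability measure \(X\,dP/E(X)\) now gives

\[
E(x_{\tau_p})\ge p(1-p)^\beta E(X). \tag{18}
\]

Finally, \((1-p)^\beta=(1+1/\beta)^{-\beta}\ge1/e\).

**THEOREM 1.** *If the nonnegative sequence \(\{x_n\}\) is \(K\)-robust, then*

\[
v^*\le(11+12\log K)\,v. \tag{19}
\]

*More precisely, let \(\beta=\frac{64}{15}\log(2K)\) and \(p=1/(1+\beta)\). Then for every \(N\),*

\[
E(\max_{n\le N}x_n)\le(11+12\log K)\,E(x_{\tau_p}). \tag{20}
\]

**PROOF.** If \(E(X)=\infty\), the right side of (20) is infinite by (17). If \(E(X)=0\) there is nothing to prove. Suppose then that \(0<E(X)<\infty\). As a maximum of \((K,\nu)\)-robust functions, \(X\) is \((K,\nu)\)-robust. We shall construct a weight \(w\), admissible in lemma 3, which grows exponentially with \(B\).

Put \(r_n=P(L\ge n|\mathcal F_n)\). Then

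\[
r_1=1,\qquad r_N=q_N,\qquad E(r_n|\mathcal F_{n-1})=r_{n-1}-q_{n-1}\quad(2\le n\le N). \tag{21}
\]

Define \(w=w_1\cdots w_N\), where \(w_1=1\) and

\[
w_n=\left(\frac{1+15r_n}{1+15(r_{n-1}-q_{n-1})}\right)^{1/2}\qquad(2\le n\le N). \tag{22}
\]

Each \(w_n\) is measurable \((\mathcal F_n)\), with \(0\le w_n\le4\) and \(E_n(w_n^2)=1\). Hence \(U_n(w_1\cdots w_n)=w_1\cdots w_{n-1}\), and \([w]=1\).

Regrouping the factors and using the first two relations of (21), we find

\[
w^2=\frac1{16}\prod_{n=1}^N\frac{1+15r_n}{1+15(r_n-q_n)}. \tag{23}
\]

The logarithm of the \(n\)th factor in this product is

\[
-\log\left(1-\frac{15q_n}{1+15r_n}\right)\ge\frac{15q_n}{1+15r_n}\ge\frac{15}{16}q_n. \tag{24}
\]

Thus \(w\ge\frac14\exp(15B/32)\), and by lemma 3,

\[
E\big(Xe^{15B/32}\big)\le4K^2E(X). \tag{25}
\]

Jensen's inequality gives \(E(XB)\le\frac{32}{15}\log(4K^2)\,E(X)=\beta E(X)\). Since

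\[
e(1+\beta)\le10.76+11.60\log K, \tag{26}
\]

lemma 4 proves (20). As \(E(x_{\tau_p})\le v^N\), we obtain (2), and hence (19).

## 5. Statistics of order \(d\)

Let \(d\ge1\). For a finite set \(S\) of indices write \(z_S=(z_i,\ i\in S)\). We call \(\{y_n\}\) a sequence of *statistics of order \(d\)* if

\[
y_n=\sum_{S\subset\{1,\ldots,n\},\ |S|\le d}h_{n,S}(z_S), \tag{27}
\]

where the \(h_{n,S}\) are measurable functions with values in a separable Banach space. No relation is required between the terms belonging to different \(n\).

Real statistics of the form (27) are *degenerate* if only sets with \(|S|=d\) occur, each \(h_{n,S}\) is integrable, and \(E_ih_{n,S}=0\) a.s. for every \(i\in S\). For \(d=1\) these are the sums \(\sum_{i\le n}h_{n,i}(z_i)\) whose terms have mean zero.

**THEOREM 2.** *Let \(\{y_n\}\) be statistics of order \(d\).*

(a) *If \(x_n=\|y_n\|\), then \(v^*\le(11+32d)v\).*

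(b) *Let \(\alpha\ge0\), and let each \(\varphi_n\ge0\) be nondecreasing on \([0,\infty)\), with \(\varphi_n(\lambda u)\le\lambda^\alpha\varphi_n(u)\) for \(\lambda\ge1\). If \(x_n=\varphi_n(\|y_n\|)\), then \(v^*\le(11+32(\alpha+1)d)v\).*

(c) *If the \(y_n\) are real and degenerate and \(x_n=y_n^+\), then \(v^*\le(11+14d)v\).*

**PROOF.** (a) Give each index \(i\) a color chosen uniformly from \(\{1,\ldots,3d\}\), independently of the other colors and of \(z,z'\). For a set \(A\) of colors, let \(z^A\) have \(i\)th coordinate \(z_i\) if the color of \(i\) is in \(A\), and \(z_i'\) otherwise. For a set \(D\) of colors put

\[
\Delta(D)=\sum_{A\subset D}(-1)^{|D|-|A|}y_n(z^A). \tag{28}
\]

By inclusion and exclusion, \(y_n(z)=\sum_D\Delta(D)\).

Suppose that \(|D|>d\). For each \(S\) in (27), some color in \(D\) is not used on \(S\). Pairing the sets \(A\) that differ only in this color shows that \(h_{n,S}\) contributes nothing to (28). Thus \(\Delta(D)=0\), and

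\[
y_n(z)=\sum_{|D|\le d}\ \sum_{A\subset D}(-1)^{|D|-|A|}y_n(z^A). \tag{29}
\]

The number of pairs \((A,D)\) in (29) is

\[
K_d=\sum_{j=0}^d\binom{3d}{j}2^j\le4^d\sum_{j=0}^{3d}\binom{3d}{j}2^{-j}=(27/2)^d. \tag{30}
\]

For fixed \(A\), the sequence \(z^A\) keeps each coordinate of \(z\) independently with probability \(|A|/(3d)\le1/3\). Taking norms in (29) and then conditional expectations given \(z\), we obtain

\[
x_n\le\sum_{(A,D)}T_{|A|/(3d)}\,x_n. \tag{31}
\]

This is (5) with \(K=K_d\), where \(\nu\) is the distribution of \(|A|/(3d)\) for a pair chosen uniformly. The measure \(\nu\) does not depend on \(n\). Since \(12\log(27/2)<32\), theorem 1 proves (a).

(b) By (29), \(\|y_n(z)\|\le K_d\max_{(A,D)}\|y_n(z^A)\|\). Hence

\[
x_n(z)\le K_d^\alpha\sum_{(A,D)}x_n(z^A), \tag{32}
\]

and as before \(\{x_n\}\) is \(K_d^{\alpha+1}\)-robust.

(c) Degeneracy gives \(T_\rho y_n=\rho^dy_n\) a.s., so that

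\[
y_n^+=3^d(T_{1/3}y_n)^+\le3^d\,T_{1/3}(y_n^+). \tag{33}
\]

Apply theorem 1, noting that \(12\log3<14\).

**COROLLARY 1.** *If \(y_1,\ldots,y_N\) are statistics of order \(d\) and form a martingale with respect to \(\{\mathcal F_n\}\), then*

\[
E(\max_{n\le N}\|y_n\|)\le(11+32d)\,E\|y_N\|. \tag{34}
\]

**PROOF.** The sequence \(\|y_n\|\) is a submartingale, so \(v^N=E\|y_N\|\). Use (a) in the form (2).

The second corollary concerns rewards of either sign. It determines their value, within a factor depending only on \(d\), by an expression in which no stopping rule appears.

**COROLLARY 2.** *Let \(x_1,\ldots,x_N\) be real degenerate statistics of order \(d\). Then*

\[
v^N\le E\Big(\max_{n\le N}\{x_n-E(x_N|\mathcal F_n)\}\Big)\le(11+14d)\,v^N. \tag{35}
\]

**PROOF.** The variable \(E(x_N|\mathcal F_n)\) is obtained from \(x_N\) by deleting the terms that involve an index greater than \(n\). Hence the \(y_n=x_n-E(x_N|\mathcal F_n)\) are degenerate statistics of order \(d\), and \(y_N=0\). Since \(E(x_N)=0\), optional sampling gives \(E(x_t)=E(y_t)\) for every s.v. \(t\le N\).

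Given such a \(t\), put \(t'=t\) if \(y_t>0\) and \(t'=N\) otherwise. Then \(t'\) is a s.v. and \(y_{t'}=y_t^+\). Thus \(v^N\) is also the value of \(y_1^+,\ldots,y_N^+\). As \(\max_ny_n=\max_ny_n^+\), part (c) in the form (2) gives (35).

## 6. Rewards with few critical observations

Let \(z^{(i)}\) be \(z\) with the single coordinate \(z_i\) replaced by \(z_i'\). For any function \(f\) write \(f^{(i)}=f(z^{(i)})\). We say that \(\{x_n\}\) is *\(d\)-critical* if for each \(n\),

\[
\#\{i\le n:\ x_n^{(i)}<x_n\}\le d\qquad\text{a.s.} \tag{36}
\]

This holds if each \(x_n\) depends on at most \(d\) observations, however many rewards share the same observation. It is preserved by finite maxima and by nondecreasing transformations, so the critical observations may vary with \(z\). The sum of the \(d\) largest among \(z_1,\ldots,z_n\) is one example. The diameter of a sample of points is another, with \(d=2\).

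**THEOREM 3.** *If the nonnegative sequence \(\{x_n\}\) is \(d\)-critical, then*

\[
v^*\le(d+1)\,v. \tag{37}
\]

**PROOF.** We use the backward recursion for the finite problem ([3], section 6). Put \(\gamma_{N+1}=0\) and

\[
c_n=E(\gamma_{n+1}|\mathcal F_n),\qquad\gamma_n=\max(x_n,c_n)\qquad(1\le n\le N). \tag{38}
\]

Put also \(c_0=E(\gamma_1)\), which equals \(v^N\). The variables \(a_n=\gamma_n-c_n\) are nonnegative, and

\[
\sum_{n=1}^NE(a_n)=\sum_{n=1}^N\{E(\gamma_n)-E(\gamma_{n+1})\}=v^N. \tag{39}
\]

We claim that for \(i\le n\le N\),

\[
(\gamma_n-\gamma_n^{(i)})^+\le(c_n-c_n^{(i)})^++a_nI_{[x_n^{(i)}<x_n]}. \tag{40}
\]

Since \(\gamma_n^{(i)}\ge c_n^{(i)}\), we always have \(\gamma_n-\gamma_n^{(i)}\le c_n-c_n^{(i)}+a_n\). This proves (40) when \(a_n=0\) or \(x_n^{(i)}<x_n\). In the remaining case \(\gamma_n=x_n\le x_n^{(i)}\le\gamma_n^{(i)}\), and the left side of (40) vanishes.

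For \(i\le n\), the difference \(c_n-c_n^{(i)}\) is the integral of \(\gamma_{n+1}-\gamma_{n+1}^{(i)}\) with respect to \(z_{n+1}\). By Jensen's inequality,

\[
E\big((c_n-c_n^{(i)})^+\big)\le E\big((\gamma_{n+1}-\gamma_{n+1}^{(i)})^+\big). \tag{41}
\]

Using (40) and (41) alternately for \(n=i,\ldots,N\), we obtain

\[
E\big((\gamma_i-\gamma_i^{(i)})^+\big)\le\sum_{n=i}^NE\big(a_nI_{[x_n^{(i)}<x_n]}\big). \tag{42}
\]

Now \(\gamma_i-c_{i-1}\) is the integral of \(\gamma_i-\gamma_i^{(i)}\) with respect to \(z_i'\). Apply Jensen's inequality once more, sum (42) over \(i\), and use (36) and (39). The result is

\[
\sum_{i=1}^NE\big((\gamma_i-c_{i-1})^+\big)\le d\sum_{n=1}^NE(a_n)=d\,v^N. \tag{43}
\]

Finally, \(c_{n-1}\le\gamma_{n-1}\) for \(n\ge2\), so by induction

\[
x_n\le\gamma_n\le c_0+\sum_{i=1}^n(\gamma_i-c_{i-1})^+. \tag{44}
\]

Taking the maximum over \(n\) and using (43) gives (2) with \(C=d+1\).

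## 7. The size of the constants

**THEOREM 4.** *The constant \(d+1\) in theorem 3 is the best possible, even for rewards that depend on at most \(d\) observations each. The constant in theorem 2(a) cannot be less than \(d+1\), and that in (19) cannot be less than \(1+\log K\).*

**PROOF.** Fix \(c>1\), and let each \(z_i\) equal \(c\) with probability \(1/c\) and \(0\) otherwise. Put

\[
M_1=1,\qquad M_n=z_2\cdots z_n\quad(n\ge2). \tag{45}
\]

Let \(x_n=M_n\) for \(n\le m+1\), and \(x_n=0\) thereafter. This is a nonnegative supermartingale starting at \(1\), so \(v=1\), whereas

\[
v^*=1+\sum_{j=1}^m(c^j-c^{j-1})c^{-j}=1+m(1-1/c). \tag{46}
\]

When \(m=d\), each reward depends on at most \(d\) observations. Letting \(c\to\infty\) proves the first two assertions.

For the last we may suppose that \(K>1\). Take \(c=K^{1/m}\). Then \(x_n\le KE(x_n)=KT_0x_n\) for all \(n\), so the sequence is \(K\)-robust. As \(m\to\infty\), (46) tends to \(1+\log K\).

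## 8. Optimal and nearly optimal rules

In this section \(\gamma_n\) denotes the essential supremum of \(E(x_t|\mathcal F_n)\) over all s.v.'s \(t\ge n\), with no bound on the horizon. For \(\epsilon\ge0\) let

\[
s_\epsilon=\inf\{n\ge1:\ x_n\ge\gamma_n-\epsilon\}. \tag{47}
\]

Finiteness of \(v\) does not by itself make these rules good. In the familiar example \(x_n=(1-1/n)M_n\), with \(c=2\) in (45), we have \(\gamma_n=M_n\) and \(v=1\). For \(\epsilon<1\) the rule \(s_\epsilon\) waits until \(M_n=0\) and earns nothing. For the sequences considered above this cannot occur.

**THEOREM 5.** *Let the nonnegative sequence \(\{x_n\}\) be \(K\)-robust for some \(K\), as in any case of theorem 2, or \(d\)-critical for some \(d\). Then \(v<\infty\) if and only if \(E(\sup_nx_n)<\infty\). When this is so,*

(a) *for each \(\epsilon>0\), \(s_\epsilon\) is finite a.s. and \(E(x_{s_\epsilon})\ge v-\epsilon\);*

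(b) *an optimal s.v. exists if and only if \(s_0\) is finite a.s., and \(s_0\) is then optimal.*

**PROOF.** The equivalence follows from theorems 1 and 3. Under the condition \(E(\sup_nx_n^+)<\infty\), the corollary to theorem 6 of [3] asserts (a), and asserts that \(s_0\) is optimal if it is finite a.s. Theorem 2(b) of [3] states that if \(v<\infty\) and an optimal s.v. exists, then \(s_0\) is finite a.s. and optimal. This completes the proof of (b).

## 9. Several choices

Suppose that the player may accept up to \(k\) rewards, each at the moment it appears, and receives their sum \(G\). The prophet receives \(Y\), the greatest sum of at most \(k\) of \(x_1,\ldots,x_N\).

**THEOREM 6.** *Let \(x_1,\ldots,x_N\) be nonnegative, integrable, and \(K\)-robust, and put \(\kappa=11+12\log K\). For every \(k\ge1\) there is a rule with \(E(Y)\le(4\kappa+2)E(G)\).*

**PROOF.** By the closure properties in section 2, the martingale \(Y_n=E(Y|\mathcal F_n)\), \(1\le n\le N\), is \(K\)-robust. Its value is \(E(Y)\), so theorem 1 gives \(E(\max_nY_n)\le\kappa E(Y)\).

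Put \(\theta=1/(2\kappa)\). Accept \(x_n\) whenever \(x_n\ge\theta Y_n/k\) and fewer than \(k\) rewards have been accepted. Let \(J\) be the number accepted in all. Acceptance at \(n\) is an event of \(\mathcal F_n\), so

\[
E(G)\ge\frac\theta kE(YJ)\ge\theta\int_{[J=k]}Y. \tag{48}
\]

On \([J<k]\) every rejected reward is below \(\theta\max_nY_n/k\), so that \(Y\le G+\theta\max_nY_n\). Hence

\[
E(Y)\le(1+1/\theta)E(G)+\theta\kappa E(Y)=(1+2\kappa)E(G)+\tfrac12E(Y), \tag{49}
\]

which is the assertion.

## 10. Remarks on earlier work

1. For independent nonnegative rewards, the comparison of \(v^*\) with \(v\) is due to Krengel and Sucheston, with the constant \(2\) due to Garling; see [14]. It is contained in the case \(d=1\) of theorem 3. For \(N\) arbitrarily dependent nonnegative rewards the best constant is \(N\). The product martingale (45) is the standard example for this fact; see Hill and Kertz [10].

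2. For partial sums \(S_n\) of independent, identically distributed variables, the equivalence of \(v<\infty\) and \(v^*<\infty\) for \(|S_n|/n\) is due to Davis [4] and to McCabe and Shepp [17]. Klass [13] treated other norming sequences, and Hill [9] obtained the constant \(2\) for averages of independent nonnegative variables. These results concern particular linear statistics. For real martingales, (34) with some constant depending on \(d\) follows from the square function estimates of Bourgain [2], and the case \(d=1\) goes back to Doob. We know of no earlier comparison of \(v\) with \(v^*\) for arbitrary statistics of order \(d\ge2\), or for arbitrary functions of \(d\ge2\) observations, even with an unspecified constant depending on \(d\).

3. The closest recent work is that of Mauras, Mohan, and Reiffenhäuser [16], who obtain constant bounds for monotone subadditive functions of independent signals. This is essentially example (ii) of section 2. Immorlica, Singla, and Waggoner [11] treat nonnegative linear combinations of independent nonnegative variables, with a bound proportional to the sparsity of the coefficient matrix. Their player sees only the rewards, while ours sees the \(z_n\), so neither result contains the other. Livanos, Patton, and Singla [15] treat a different kind of dependence, that of Markov random fields with bounded weighted degree.

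4. Lemma 2 is an ordered variant of the hypercontractive inequality for global functions of Keevash, Lifshitz, Long, and Minzer [12], which suggested it. The passage from one coordinate to many by Minkowski's inequality goes back to Bonami [1]. Accepting a reward with a small multiple of the probability that the prophet takes it is an idea from online contention resolution [8]. Random colorings as in (29) are familiar from decoupling [5]. The term \(d\)-critical is adapted from the auction literature [7], and the counting in (43) resembles the usual bound on total influence for self-bounding functions [6].

5. The constants in theorems 1 and 2(a) are determined here only up to absolute factors. Robustness is a sufficient condition for \(v^*\le Cv\), and we do not claim that it is necessary.
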